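\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Jordan symmetry reduction without symmetry: a maximal gap for the $\vartheta'$-function and a threshold for quadratic assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A doubly nonnegative program may be reduced with the partition form of Jordan reduction, or with the Weisfeiler--Leman algorithm. We compare the two methods on two standard relaxations. For infinitely many $n$ we construct graphs on $n$ vertices whose $\vartheta'$-program has a Jordan reduction of dimension five, while the Weisfeiler--Leman algorithm keeps all $n(n+1)/2$ variables. The number five cannot be lowered. We also study the quadratic assignment relaxation, for symmetric data matrices with zero diagonals and nonzero total sums whose normalized row sums are not rearrangements of each other. Here Jordan reduction gains a factor of less than two if each matrix has at least three distinct row sums. If one of them has only two, the factor can be of order $n^2$.
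\end{abstract}
\begin{keyword}
Symmetry reduction \sep Jordan configuration \sep Weisfeiler--Leman algorithm \sep Quadratic assignment problem \MSC 90C22 \sep 05E30
\end{keyword}
\maketitle

\section{Introduction}
This paper asks how much Jordan reduction can gain over the classical symmetry reductions of a doubly nonnegative program. We consider the two relaxations to which Brosch and de Klerk \cite{BdK} applied the method. Throughout, $\mathcal{D}^n$ is the cone of positive semidefinite, entrywise nonnegative matrices in the space $\mathbb{S}^n$ of symmetric matrices, $e$ is the all-one vector, and $J=ee^T$.

The first relaxation is Schrijver's bound on the independence number of a graph $G$ with adjacency matrix $A$:
\begin{equation}\label{theta}
\vartheta'(G)=\max\{\langle J,Z\rangle : \langle I,Z\rangle=1,\ \langle A,Z\rangle=0,\ Z\in\mathcal{D}^n\}.
\end{equation}
The second is the bound of Zhao, Karisch, Rendl and Wolkowicz \cite{ZKRW} for the quadratic assignment problem (QAP) with data $A,B\in\mathbb{S}^n$. Writing $T=I\otimes(J-I)+(J-I)\otimes I$, it reads
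\begin{align}\label{qap}
\min\enspace&\langle B\otimes A,Z\rangle\\
\text{s.t.}\enspace&\langle I\otimes E_{jj},Z\rangle=\langle E_{jj}\otimes I,Z\rangle=1\quad(j=1,\dots,n),\nonumber\\
&\langle T,Z\rangle=0,\quad\langle J,Z\rangle=n^2,\quad Z\in\mathcal{D}^{n^2}.\nonumber
\end{align}

The classical way to shrink such programs, going back to Schrijver \cite{Sch}, is to restrict them to a coherent algebra. This algebra may come from a group, as in the work of de Klerk and Sotirov \cite{dKS}, and the smallest choice is found by the Weisfeiler--Leman algorithm \cite{WL}. Jordan reduction is due to Permenter and Parrilo \cite{PP,Per}, and was carried over to $\mathcal{D}^n$ in \cite{BdK}. As noted there, its partition algorithm is essentially the Weisfeiler--Leman algorithm with commuting variables. It is never worse than the classical reductions. Yet in the QAPLib experiments of \cite{BdK} it improved an earlier group reduction on just one instance.

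Whether commuting variables make any difference at all is a question of Cameron \cite{Cam}. Klin, Muzychuk and Reichard \cite{KMR,MRK} showed that they do, by constructing so-called proper Jordan schemes. Further examples were found by Hanaki and Yoshikawa \cite{HY} and by Suda \cite{Suda}. Our concern is the size of the difference, and its effect on \eqref{theta} and \eqref{qap}. We know of no earlier proper Jordan scheme whose coherent closure was shown to be the full matrix algebra.

\subsection*{Outline and contributions}
Section \ref{sec:prelim} defines the two reductions. In Section \ref{sec:prod} we show that the difference between them disappears on one factor of a product set once the other factor has three fibers.

Section \ref{sec:qap} applies this to \eqref{qap}, for data satisfying a non-degeneracy condition (Definition \ref{def:nondeg}). If $A$ and $B$ each have at least three distinct row sums, Jordan reduction gains a factor of less than two. If moreover neither coherent algebra has the quaternions as a simple component, it gains nothing (Theorem \ref{thm:qap}). The threshold three is sharp: with two row sums the gain can be of order $n^2$ (Theorem \ref{thm:two}).

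Our main construction is in Section \ref{sec:theta}. For infinitely many $n$ it gives $2^{\Omega(n\log n)}$ graphs for which no group and no coherent algebra removes a single variable from \eqref{theta}, while Jordan reduction leaves five (Theorem \ref{thm:main}). This is the largest possible gap. The smallest of these graphs have $3321$ vertices, and the dimension drops from $5\,516\,181$ to $5$.

\section{Preliminaries on Jordan and coherent closures}\label{sec:prelim}
We write $X\circ Y=\frac12(XY+YX)$ and $[X,Y]=XY-YX$, and $X\odot Y$ for the entrywise product. For subspaces, $[U,V]$ is the span of all commutators. If $U$ is closed under transposition, then $U^+$ and $U^-$ are its symmetric and skew-symmetric parts.

\subsection{Closure operations}
\begin{defn}
A \emph{Jordan configuration} is a subspace of $\mathbb{S}^n$ that contains $I$ and $J$ and is closed under $\circ$ and $\odot$. A \emph{coherent algebra} is a subspace of $\R^{n\times n}$ that contains $I$ and $J$ and is closed under transposition, matrix multiplication and $\odot$. We denote by $\JC(\cdot)$ and $\W(\cdot)$ the smallest Jordan configuration and the smallest coherent algebra containing given matrices.
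\end{defn}

A space $S$ of either kind consists of the matrices that are constant on the classes of some partition of the positions. The classes on the diagonal partition the index set into \emph{fibers}. Thus
\[
\F(S)=\{x\in\R^n:\Diag(x)\in S\}
\]
is the space of vectors that are constant on fibers. We will use the following standard rules freely.

\begin{prop}\label{prop:rules}
Let $S$ be a Jordan configuration or a coherent algebra, let $X,Y,Z\in S$, and let $x\in\F(S)$.
\begin{itemize}
\item[(a)] Any function, applied entrywise to finitely many members of $S$, yields a member of $S$. The same holds for $\F(S)$.
\item[(b)] $S$ contains $XYX$, $[[X,Y],Z]$, $xx^T$, and all polynomials in $X$.
\item[(c)] $\F(S)$ contains $Xx$ and the diagonal of $X$.
\item[(d)] A coherent algebra with $f$ fibers has dimension at least $f^2$.
\end{itemize}
\end{prop}
\begin{proof}
Part (a) follows from the description by partitions. For (b), use $XYX=2X\circ(X\circ Y)-X^2\circ Y$, $xx^T=\Diag(x)J\Diag(x)$, and
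\[
[[X,Y],Z]=4X\circ(Y\circ Z)-4Y\circ(X\circ Z).
\]
For (c), note that $X\odot I\in S$, and that $Xe$ is the diagonal of $XJ$, and also of $X\circ J$ if $X$ is symmetric. Hence $Xx=2(X\circ\Diag(x))e-x\odot Xe\in\F(S)$. For (d), take the matrices $\Diag(x)J\Diag(y)$ for indicator vectors $x,y$ of fibers.
\end{proof}

Every Jordan configuration satisfies $S\subseteq\W(S)^+$, with equality exactly if $S$ is the symmetric part of some coherent algebra. In small dimensions this is automatic.

\begin{thm}[Theorem 3.1 in \cite{MRK}]\label{thm:MRK}
If $S$ is a Jordan configuration with $\dim S\le4$, then $S=\W(S)^+$.
\end{thm}

\subsection{The two reductions}
Consider a doubly nonnegative program with objective matrix $C$ and affine constraint space $X_0+\LL$, and let $P_\LL$ be the orthogonal projection onto $\LL$. The partition algorithm \cite[Algorithm 2]{BdK} returns the smallest subspace $S$ that contains $J$, $P_\LL(C)$ and $P_{\LL^\perp}(X_0)$ and is closed under $\circ$, $\odot$ and $P_\LL$. Restricting the program to $S$ preserves the optimal value \cite[Corollary 3.2]{BdK}. In this paper \emph{the Jordan reduction} always means this space $S$, and \emph{the coherent reduction} means $\W(S)^+$.

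\begin{prop}\label{prop:output}
The Jordan reduction of \eqref{theta} is $\JC(A)$. If $n\ge3$ and $A,B$ have zero diagonals, the Jordan reduction of \eqref{qap} is $\JC(T,B\otimes A)$.
\end{prop}
\begin{proof}
For \eqref{theta} the two projected matrices are $J-I-A$ and $I/n$. Since $\LL^\perp=\spn\{I,A\}$, every subspace containing $I$ and $A$ is invariant under $P_\LL$.

For \eqref{qap}, put $\bar T=J-I-T$. Then $\LL^\perp$ is the orthogonal sum of $\R T$, $\R\bar T$ and the space of matrices $\Diag(x\otimes e+e\otimes y)$. The projected matrices are $B\otimes A-c\bar T$, for a scalar $c$, and $\frac1nI+\frac1{n(n-1)}\bar T$. They generate the same partition as $I$, $T$ and $B\otimes A$. The projection onto the vectors $x\otimes e+e\otimes y$ is a polynomial in $T$. By Proposition \ref{prop:rules}(c), every Jordan configuration containing $T$ is therefore invariant under $P_\LL$.
\end{proof}

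The proof shows that in both cases $\W(S)^+$ is also a valid reduction, and that $\W(S)$ is the smallest coherent algebra containing the two projected matrices. A permutation group leaving the program invariant fixes these matrices. Hence no reduction by such a group is smaller than $\W(S)^+$.

\section{Jordan configurations on product sets}\label{sec:prod}
In this section $S$ is a Jordan configuration on an index set $\Omega_1\times\Omega_2$ that contains $I\otimes J$ and $J\otimes I$. Its \emph{marginals}
\[
S_1=\{P:P\otimes I\in S\},\qquad S_2=\{X:I\otimes X\in S\}
\]
are Jordan configurations. We have $S_1\otimes S_2\subseteq S$, because $P\otimes X=(P\otimes I)\circ(I\otimes X)$. We will need the identity
\begin{equation}\label{tensor}
(P\otimes X)\circ(Q\otimes Y)=(P\circ Q)\otimes(X\circ Y)+\tfrac14[P,Q]\otimes[X,Y],
\end{equation}
and its consequence
\begin{equation}\label{tensor2}
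(P\otimes X)\circ(Q\otimes Y)-(P\otimes Y)\circ(Q\otimes X)=\tfrac12[P,Q]\otimes[X,Y].
\end{equation}
We begin with a cancellation rule.

\begin{prop}\label{prop:cancel}
If $P\otimes X\in S$ and $\langle P,Q\rangle\ne0$ for some $Q\in S_1$, then $X\in S_2$.
\end{prop}
\begin{proof}
Multiply entrywise by $Q\otimes J$, then on both sides by $J\otimes I$, and then entrywise by $I\otimes J$. The result is $\langle P,Q\rangle\,I\otimes X$.
\end{proof}

For Jordan algebras it is a classical theme that tensor products force associativity. See Jacobson's coordinatization theorem \cite{Jac}, Hanche-Olsen \cite{HO}, and Barnum, Graydon and Wilce \cite{BGW}. The next result follows this idea, but it must also produce closure under the entrywise product.

\begin{thm}\label{thm:prod}
Suppose that the matrices in $[S_1,S_1]$ do not all commute. Then $S_2=\W(S_2)^+$. The hypothesis holds whenever $S_1$ has at least three fibers.
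\end{thm}
\begin{proof}
Put $\mathfrak g=[S_1,S_1]$. Proposition \ref{prop:rules}(b) gives $[\mathfrak g,S_1]\subseteq S_1$, so $\mathfrak g$ is a Lie algebra by the Jacobi identity. It consists of skew-symmetric matrices and is therefore reductive. Thus $\mathfrak h=[\mathfrak g,\mathfrak g]$ satisfies $[\mathfrak h,\mathfrak h]=\mathfrak h$, and $\mathfrak h\neq0$ by hypothesis. Fix $H\in\mathfrak h$ and $P\in S_1$ with $[H,P]\ne0$. These exist, since otherwise $\mathfrak h$ would commute with $\mathfrak g$. Define
\[
\mathcal K=\{K:K^T=-K,\ \mathfrak h\otimes K\subseteq S\}.
\]
Let $X,Y\in S_2$ and $K,L\in\mathcal K$.
\begin{enumerate}
\item By \eqref{tensor2}, $S$ contains $\mathfrak g\otimes[X,Y]$ and $[\mathfrak h,\mathfrak h]\otimes[K,L]$. So $[X,Y]$ and $[K,L]$ lie in $\mathcal K$.
\item Taking Jordan products with $I\otimes X$, and entrywise products with $J\otimes X$, shows that $K\circ X$ and $K\odot X$ lie in $\mathcal K$.
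\item The Jordan and entrywise products of $H\otimes K$ and $H\otimes L$ are $H^2\otimes(K\circ L)$ and $(H\odot H)\otimes(K\odot L)$. Since $\langle H^2,I\rangle\ne0$ and $\langle H\odot H,J\rangle\ne0$, Proposition \ref{prop:cancel} puts $K\circ L$ and $K\odot L$ in $S_2$.
\item $S$ contains $[[H\otimes K,I\otimes X],P\otimes I]=[H,P]\otimes[K,X]$. Since $0\ne[H,P]\in S_1$, the same proposition gives $[K,X]\in S_2$.
\end{enumerate}
Hence $S_2\oplus\mathcal K$ is closed under $\circ$, $\odot$ and commutators. It is a coherent algebra with symmetric part $S_2$.

Finally, let $u_1,u_2,u_3$ be the normalized indicator vectors of three fibers of $S_1$. The matrices $u_iu_j^T+u_ju_i^T$ span a copy of $\mathbb{S}^3$ in $S_1$. Their commutators span a copy of the skew-symmetric $3\times3$ matrices, which do not all commute.
\end{proof}

This describes the configurations for which Cameron's two closures agree.

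\begin{cor}
A Jordan configuration is the symmetric part of a coherent algebra if and only if it is the marginal $S_2$ of some $S$ with $S_1=\mathbb{S}^3$.
\end{cor}
\begin{proof}
One direction is Theorem \ref{thm:prod}. For the other, take $S=(\R^{3\times3}\otimes\W)^+$, where $\W$ is the coherent algebra.
\end{proof}

Recall that a coherent algebra is $*$-isomorphic to a direct sum of full matrix algebras over $\R$, $\mathbb{C}$ and the quaternions $\mathbb{H}$. We call it \emph{$\mathbb{H}$-free} if none of the summands is $\mathbb{H}$ itself. Quaternionic blocks of size two or more are allowed.

\begin{prop}\label{prop:full}
Let $\W_i=\W(S_i)$. If $S_i=\W_i^+$ and $\W_i$ is $\mathbb{H}$-free for $i=1,2$, then $S\supseteq(\W_1\otimes\W_2)^+$.
\end{prop}
\begin{proof}
We must show that $\W_1^-\otimes\W_2^-\subseteq S$. Let $\mathcal M_i\subseteq\W_i^-$ be the smallest subspace that contains $[S_i,S_i]$ and is closed under Jordan and entrywise products with $S_i$. By \eqref{tensor2} we have $[S_1,S_1]\otimes[S_2,S_2]\subseteq S$. Applying step 2 of the previous proof in each factor gives $\mathcal M_1\otimes\mathcal M_2\subseteq S$.

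We claim that $[\W_i^-,\W_i^-]\subseteq[S_i,S_i]$, and check this in each summand. Over $\mathbb{C}$, skew-Hermitian matrices are imaginary multiples of Hermitian ones. Over $\R$, and over $\mathbb{H}$ in size at least two, every skew-Hermitian matrix is a sum of commutators of Hermitian matrices. Indeed, for $k\ne l$ and $N(x)=xE_{kl}+\bar xE_{lk}$ we have $[E_{kk},N(x)]=xE_{kl}-\bar xE_{lk}$, and orthogonal imaginary unit quaternions $x,y$ satisfy
\[
[N(x),N(y)]+[N(1),N(xy)]=-4xyE_{kk}.
\]

By the claim, the skew-symmetric part of any matrix product or entrywise product in $S_i\oplus\mathcal M_i$ lies in $\mathcal M_i$. The symmetric part lies in $\W_i^+=S_i$. So $S_i\oplus\mathcal M_i$ is a coherent algebra, and $\mathcal M_i=\W_i^-$.
\end{proof}

\section{Comparing the reductions for the quadratic assignment problem}\label{sec:qap}
If $A=B$, program \eqref{qap} has an extra symmetry that exchanges the two tensor factors. The following condition rules out such an exchange.

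\begin{defn}\label{def:nondeg}
A pair $A,B\in\mathbb{S}^n$, with $n\ge3$, is \emph{non-degenerate} if both matrices have zero diagonal and nonzero total sum, and the vector $a=Ae/(e^TAe)$ is not a permutation of $b=Be/(e^TBe)$.
\end{defn}

\begin{prop}\label{prop:split}
For a non-degenerate pair, the Jordan reduction $S$ of \eqref{qap} contains $I\otimes J$, $J\otimes I$, $B\otimes I$ and $I\otimes A$. Consequently $\W(S)=\W(B)\otimes\W(A)$.
\end{prop}
\begin{proof}
The matrix $R=T+2I\in S$ satisfies $R(x\otimes y)=(e^Ty)\,x\otimes e+(e^Tx)\,e\otimes y$. The space $\F(S)$ contains $b\otimes a$, which is a multiple of $(B\otimes A)e$, and also
\[
R(b\otimes a)=b\otimes e+e\otimes a.
\]
Two numbers are determined up to order by their sum and product. So $\F(S)$ contains every vector whose $(i,k)$ entry is a symmetric function of $b_i$ and $a_k$.

Choose a number that occurs $\alpha$ times in $a$ and $\beta\ne\alpha$ times in $b$. Let $g$ and $f$ be the indicator vectors of its occurrences in $a$ and $b$, respectively. Then
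\[
R(f\otimes a+b\otimes g)-(f\otimes e+e\otimes g)=\alpha\,b\otimes e+\beta\,e\otimes a
\]
lies in $\F(S)$. Hence $b\otimes e$ and $e\otimes a$ both do.

One of $a,b$ is not constant, say $a$. Keep only those entries of $T$ whose two indices have different values in $e\otimes a$. This gives $I\otimes M\in S$, where $M$ is the adjacency matrix of a complete multipartite graph with at least two parts. All entries of $(I+M)^2$ are positive, so $I\otimes J\in S$. Then $J\otimes I=R-I\otimes J\in S$ as well. Proposition \ref{prop:cancel}, with $Q=J$, gives $I\otimes A\in S$, and likewise $B\otimes I\in S$.

The four matrices generate $\W(B)\otimes\W(A)$ as a coherent algebra, and this algebra contains $T$ and $B\otimes A$.
\end{proof}

\begin{thm}\label{thm:qap}
Let $A,B$ be a non-degenerate pair in which each matrix has at least three distinct row sums. Then the Jordan reduction $S$ of \eqref{qap} satisfies
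\[
\W(B)^+\otimes\W(A)^+\subseteq S\subseteq(\W(B)\otimes\W(A))^+=\W(S)^+,
\]
and $\dim\W(S)^+<2\dim S$. If $\W(A)$ and $\W(B)$ are $\mathbb{H}$-free, then $S=\W(S)^+$.
\end{thm}
\begin{proof}
Proposition \ref{prop:split} gives the upper inclusion, and shows that $\W(S_1)=\W(B)$ and $\W(S_2)=\W(A)$. Row sums are constant on fibers, so both marginals have at least three fibers. Applying Theorem \ref{thm:prod} in both directions gives $S_1=\W(B)^+$ and $S_2=\W(A)^+$, and hence the lower inclusion. The two outer spaces differ by $\W(B)^-\otimes\W(A)^-$. Every coherent algebra has $\dim\W^-<\dim\W^+$, which proves the inequality. The last claim is Proposition \ref{prop:full}.
\end{proof}

Under these hypotheses there is little reason to run the partition algorithm on matrices of order $n^2$. Two runs of the Weisfeiler--Leman algorithm on $n$ points, each taking time $O(n^3\log n)$ \cite{IL}, describe a reduction of less than twice the dimension. In the $\mathbb{H}$-free case they describe the same reduction.

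\subsection{A check against the QAPLib computations}
Let $\rho$ be the number of classes of a coherent algebra, and $\sigma$ the number of its symmetric classes. In the $\mathbb{H}$-free case, Theorem \ref{thm:qap} gives
\[
\dim S=\tfrac12(\rho_A\rho_B+\sigma_A\sigma_B).
\]
The instances nug12, nug15, nug20 and nug25 are defined on grids of sizes $3\times4$, $3\times5$, $4\times5$ and $5\times5$. The symmetry groups of these grids give $(\rho,\sigma)=(40,12)$, $(65,15)$, $(104,20)$ and $(91,19)$. If we insert these values, and the values $(n^2,n)$ of the full matrix algebra for the flows, we obtain $2952$, $7425$, $21000$ and $28675$. These are the dimensions reported in \cite[Table 1]{BdK}.

\subsection{Two row sums are not enough}
The next result applies when the matrices in $\W(B)^-$ commute. One example is the adjacency matrix of a cycle, which models the traveling salesman problem and has $\W(B)^-=0$. Another is a complete bipartite graph with unequal sides, which models graph bisection. It has two distinct row sums, and $\dim\W(B)^-=1$.

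\begin{thm}\label{thm:two}
Let $n=88k^2$ with $k\ge2$. Suppose that $B\in\mathbb{S}^n$ has zero diagonal and nonzero total sum, and that the matrices in $\W(B)^-$ commute. Then there is a nonnegative integer matrix $A$ with four distinct row sums such that the pair $A,B$ is non-degenerate and the Jordan reduction $S$ of \eqref{qap} satisfies
\[
\dim S\le154\dim\W(B),\qquad\dim\W(S)^+\ge\tfrac12k^4\dim\W(B).
\]
\end{thm}
\begin{proof}
We build two structures on $88$ points that differ only in the sign of a product of quaternion units. We then mix copies of them, as in the usual wreath product of coherent configurations.

\emph{The two structures.} Let $L_0=I,L_1,L_2,L_3$ be the $4\times4$ matrices of left multiplication by the quaternions $1,\mathbf i,\mathbf j,\mathbf k$. The last three are anticommuting, skew-symmetric signed permutation matrices with $L_a^2=L_1L_2L_3=-I$. The permutation matrices $P_a=L_a\odot L_a$ form a Klein four-group and sum to $J$.

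Let $\Sigma$ be the disjoint union of the groups $\Sigma_0=\{\pm1\}^4$ and $\Sigma_1,\Sigma_2,\Sigma_3\cong\{\pm1\}$. Their characters, extended by zero, form an orthogonal basis of $\R^\Sigma=\R^{22}$. Let $u_0,\dots,u_3$ be the trivial characters, $f,g_1,g_2,g_3$ the coordinate characters of $\Sigma_0$, and $h_a$ the nontrivial character of $\Sigma_a$. For $\delta=\pm1$ consider the following $64+24+12+6=106$ matrices, where $a$ ranges over $\{1,2,3\}$:
\begin{itemize}
\item[(i)] $P_c\otimes u_iu_j^T$, for $0\le c,i,j\le3$;
\item[(ii)] $I\otimes xy^T$ and $L_a\otimes xy^T$, for $x,y\in\{g_a,h_a\}$;
\item[(iii)] $I\otimes xx^T$, for the characters $x\notin\{u_0,g_1,g_2,g_3\}$ of $\Sigma_0$;
\item[(iv)] $\delta L_a\otimes ff^T$ and $\delta P_a\otimes(f\odot g_a)(f\odot g_a)^T$.
\end{itemize}
The supports of the matrices (i) partition the positions. Every listed matrix has entries $\pm1$ on one of these supports and vanishes elsewhere. Those with a common support form a group under $\odot$, whose multiplication table does not depend on $\delta$. Transposition permutes the list up to signs that do not depend on $\delta$.

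By orthogonality of characters, the matrix product of two listed matrices is a scalar multiple of a listed matrix. The scalar is independent of $\delta$, except in the product of $\delta L_a\otimes ff^T$ and $\delta L_c\otimes ff^T$ for distinct $a,c\in\{1,2,3\}$.

\emph{Mixing the copies.} Take one copy of the $88$ points for each $(s,t)\in\{1,\dots,k\}^2$. Give it the sign $\delta_{st}=1$ if $s\le t$, and $\delta_{st}=-1$ otherwise. Each listed matrix then defines a block diagonal matrix of order $n$. Let $F_a$ be the one defined by $\delta L_a\otimes ff^T$. Let $\mathcal C$ be the span of these $106$ matrices and of the $48$ matrices
\[
G\otimes J_4\otimes u_iu_j^T,\qquad G\in\{I_k\otimes J_k,\ J_k\otimes I_k,\ J_k\otimes J_k\},\quad 0\le i,j\le3.
\]
The latter annihilate the matrices of types (ii)--(iv) on both sides. The space $\mathcal C$ contains $I$ and $J$ and is closed under transposition and $\odot$. It also contains the product of any two spanning matrices, except possibly $F_aF_c$ with $a\ne c$. Since the $F_a$ are skew-symmetric and anticommute, we obtain
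\begin{equation}\label{half}
\mathcal C\circ\mathcal C\subseteq\mathcal C,\qquad[\mathcal C^+,\mathcal C]\subseteq\mathcal C.
\end{equation}
In particular $\mathcal C^+$ is a Jordan configuration. It has four fibers, one for each $\Sigma_i$.

Choose $A\in\mathcal C^+$ with zero diagonal and distinct positive integers on the other classes. Then $\JC(A)=\mathcal C^+$, since the fibers can be recovered from the row sums of these classes. By increasing the value on one off-diagonal class inside each fiber, we make the four row sums distinct. By increasing one of these values further, we make the smallest normalized row sum positive but smaller than every positive normalized row sum of $B$. The pair is then non-degenerate.

\emph{The Jordan reduction.} The space $(\W(B)\otimes\mathcal C)^+$ is spanned by tensors whose factors are both symmetric or both skew-symmetric. Apply \eqref{tensor} to two such tensors. The first term lies in $\W(B)\otimes\mathcal C$ by \eqref{half}. So does the second, unless all four factors are skew-symmetric, and in that case it vanishes by the hypothesis on $B$. Hence $(\W(B)\otimes\mathcal C)^+$ is a Jordan configuration. It contains $T$ and $B\otimes A$, and therefore $S$. This proves the first bound.

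\emph{The coherent reduction.} Working in all copies at once, multiply the symmetric matrices $L_a\otimes(g_ah_a^T-h_ag_a^T)$ and $I\otimes(g_ah_a^T+h_ag_a^T)$. The result is $L_a\otimes(2g_ag_a^T-16h_ah_a^T)$. Its entrywise product with the symmetric matrix in (iv) is $2\delta L_a\otimes ff^T$. Thus $F_a\in\W(A)$.

The blocks of $F_1F_2F_3$ are $-256\,\delta_{st}\,I\otimes ff^T$. Taking the diagonal gives $(\delta_{st})\otimes e\otimes u_0\in\F(\W(A))$. Multiplication by the matrices $G\otimes J_4\otimes u_0u_0^T$ yields the row and column sums of the array $(\delta_{st})$, and these determine $s$ and $t$. So $\W(A)$ has at least $k^2$ fibers, and dimension at least $k^4$. Proposition \ref{prop:split} now gives the second bound.
\end{proof}

\section{Comparing the reductions for the $\vartheta'$-function}\label{sec:theta}
Program \eqref{theta} has no built-in product structure, and here the gap takes its extreme form.

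\begin{thm}\label{thm:main}
Let $q=3^m$ with $m\ge2$, and let $n=q^2(q^2+1)/2$. There is a graph $G$ on $n$ vertices whose adjacency matrix satisfies
\[
\dim\JC(A)=5,\qquad\W(A)=\R^{n\times n}.
\]
As $m\to\infty$, there are $2^{\Omega(n\log n)}$ pairwise non-isomorphic such graphs.
\end{thm}

By Theorem \ref{thm:MRK}, no graph on $n$ vertices has a larger ratio between the dimensions of the two reductions.

We will join many copies of an affine plane along partitions of their points. This device is due to Wallis \cite{Wal} and Fon-Der-Flaass \cite{FDF}, and a three-colored version gives the proper Jordan schemes of \cite[Section 4]{MRK}. Inside the copies we place conference graphs, so that the inner and outer edges give anticommuting matrices. Suda \cite{Suda} obtains such a relation for two copies of a different kind. We add two ingredients: an arbitrary regular tournament on the copies, and a nonlinear choice of the partitions. The Jordan product detects neither, while the ordinary product detects both.

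\subsection{A tournament and a twisted plane}
We identify a tournament with its skew-symmetric matrix $K$, where $K_{ij}=1$ if $i\to j$. It is \emph{regular} if $Ke=0$.

\begin{prop}\label{prop:tour}
For every $h\ge7$ there is a regular tournament $K$ on $t=2h+1$ vertices with $\W(K)=\R^{t\times t}$.
\end{prop}
\begin{proof}
On $\mathbb{Z}_t$, let $i\to j$ if $j-i\in\{1,\dots,h\}$. The vertices $0,4,h+2$ form a directed triangle with steps $4$, $h-2$ and $h-1$. Reversing it gives a regular tournament $K$.

Say that $x\notin\{i,j\}$ \emph{separates} $i$ and $j$ if exactly one of them points to $x$. Before the reversal, a pair at cyclic distance $s$ has $2s-1$ separators. The reversal changes this number only for pairs with exactly one vertex $a$ on the triangle, and then by at most two.

Let $a\to b\to c\to a$ be the original triangle. All its steps lie between $4$ and $h-1$. Hence, after the reversal, both $b$ and $c$ separate $a$ from $a\pm1$. Moreover $a+1$ and $b$ separate $a$ from $a+2$, and $a-1$ and $c$ separate $a$ from $a-2$. So the pairs with exactly one separator in $K$ are the pairs $\{i,i+1\}$ that avoid the triangle. Their arcs form three directed paths, with $3$, $h-3$ and $h-2$ vertices.

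The number of separators of $i\ne j$ is $(t-2-(KK^T)_{ij})/2$, so the adjacency matrix $Q$ of these directed paths lies in $\W(K)$. The paths have distinct lengths. Therefore the vectors $Q^se$ and $(Q^T)^se$, for $s\ge1$, distinguish each path vertex from all other vertices. Each path vertex is thus a fiber, and its column of $K$ lies in $\F(\W(K))$. Any two triangle vertices have at least seven separators, so these columns distinguish them too. All fibers are singletons, and Proposition \ref{prop:rules}(d) applies.
\end{proof}

Now let $V=\mathbb{F}_q^2$. Choose pairwise non-proportional nonzero linear forms $\lambda_0,\dots,\lambda_q$ on $V$, starting with $x$, $y$ and $x+y$. Define permutations $\tau_0,\dots,\tau_q$ of $\mathbb{F}_q$ as follows: $\tau_3$ and $\tau_4$ are the transposition of $1$ and $-1$, $\tau_5$ is the transposition of $0$ and $-1$, and all others are the identity. Let $\Phi$ contain one of each pair $\pm\varphi$ of nonzero $\mathbb{F}_3$-linear maps $\mathbb{F}_q\to\mathbb{F}_3$. A \emph{coloring} is one of the $r=(q^2-1)/2$ maps
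\[
\pi\colon V\to\mathbb{F}_3,\qquad\pi(u)=\varphi(\tau_d(\lambda_d(u)))\qquad(\varphi\in\Phi,\ 0\le d\le q).
\]
Its \emph{sign} is $\varepsilon(\pi)=(-1)^d$. Each sign occurs $r/2$ times.

Let $U_\pi\subseteq\R^V$ be the two-dimensional space of vectors that have sum zero and depend only on $\pi$. The orthogonal projection $P_\pi$ onto it has entries
\[
P_\pi(u,w)=\frac3{q^2}\Big(\mathbf 1[\pi(u)=\pi(w)]-\frac13\Big).
\]
Two distinct colorings take every pair of values equally often. For equal $d$ this holds because the two maps $\varphi$ are independent, and for $d\ne d'$ because $(\lambda_d,\lambda_{d'})$ is a bijection. So the spaces $U_\pi$ are pairwise orthogonal, and counting dimensions gives
\begin{equation}\label{resolution}
\sum_\pi P_\pi=I-J/q^2.
\end{equation}

Let $M_d(u,w)=\mathbf 1[\lambda_d(u)=\lambda_d(w)]$, and put $C=\sum_d(-1)^dM_d$. This matrix has zero diagonal and entries $\pm1$ elsewhere. Since $M_d/q$ is the projection onto the vectors depending only on $\lambda_d$, we have
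\begin{equation}\label{conference}
Ce=0,\qquad CP_\pi=P_\pi C=q\,\varepsilon(\pi)P_\pi.
\end{equation}
Neither identity depends on the choice of the $\tau_d$. The three transpositions are needed only for the next result.

\begin{prop}\label{prop:plane}
The coherent algebra generated by the matrices $P_\pi$ is $\R^{V\times V}$.
\end{prop}
\begin{proof}
Call a function on $V\times V$ or on $V$ \emph{known} if it is constant on the classes or fibers of this algebra. An element of $\mathbb{F}_q$ is determined up to sign by the set of $\varphi\in\Phi$ that vanish on it. So, for each $d$, the function
\[
(u,w)\mapsto\pm\big(\tau_d(\lambda_d(u))-\tau_d(\lambda_d(w))\big)
\]
is known. In odd characteristic, $\pm x$, $\pm y$ and $\pm(x+y)$ determine $\pm(x,y)$. Using $d=0,1,2$, we see that $\pm(u-w)$ is known.

Suppose that $\tau_d$ transposes $a$ and $b$, and write $z=\lambda_d(u)$, $z'=\lambda_d(w)$. The relation
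\[
\tau_d(z)-\tau_d(z')\notin\{z-z',\,z'-z\}
\]
is now known. It holds exactly if one of $z,z'$ lies in $\{a,b\}$ and the other lies outside $\{a,b,(a+b)/2\}$. As $q>3$, the zero rows of its matrix are indexed by the line $\lambda_d(u)=(a+b)/2$.

Thus membership in each of the lines $\lambda_3=0$, $\lambda_4=0$ and $\lambda_5=1$ is known. Intersecting the first with the other two, we find that $\{0\}$ and some $\{p\}$ with $p\ne0$ are fibers. Hence $\pm u$ and $\pm(u-p)$ are known functions of $u$. They determine $u$, because $u'=-u$ and $u'-p=-(u-p)$ together imply $p=0$. So all fibers are singletons.
\end{proof}

\subsection{The graphs}
Let $K$ be the tournament of Proposition \ref{prop:tour} with $h=r/2\ge20$, so that $t=r+1$ and $n=tq^2$. Since $K$ is regular, we may choose for every $i$ a bijection $j\mapsto\pi_{ij}$ from the other vertices to the colorings, such that
\[
\varepsilon(\pi_{ij})=K_{ij}.
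\]
The graph $G$ has vertex set $\mathbb{Z}_t\times V$, and we call the sets $\{i\}\times V$ its \emph{planes}. Its edges are given by
\[
(i,u)\sim(i,w)\iff C(u,w)=1,\qquad
(i,u)\sim(j,w)\iff\pi_{ij}(u)=\pi_{ji}(w)\quad(i\ne j).
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $D=I_t\otimes J$, $E=I-D/q^2$ and $X=I_t\otimes C$. Let $Y$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks
\[
Y_{ij}(u,w)=\mathbf 1[\pi_{ij}(u)=\pi_{ji}(w)]-\tfrac13.
\]
Then
\begin{equation}\label{adj}
A=\tfrac12(D-I+X)+\tfrac13(J-D)+Y.
\end{equation}

\emph{The Jordan closure.} The columns of $Y_{ij}$ lie in $U_{\pi_{ij}}$, and its rows lie in $U_{\pi_{ji}}$. Hence $Y_{ij}Y_{jl}=0$ for $l\ne i$. Each value of $\pi_{ji}$ is taken $q^2/3$ times, so
\begin{equation}\label{square}
Y_{ij}Y_{ji}=\tfrac19q^4P_{\pi_{ij}}.
\end{equation}
By \eqref{conference} and the skew-symmetry of $K$,
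\begin{equation}\label{anti}
CY_{ij}=qK_{ij}Y_{ij}=-Y_{ij}C.
\end{equation}
Together with \eqref{resolution}, these identities give
\begin{equation}\label{table}
X^2=q^2E,\qquad Y^2=\tfrac19q^4E,\qquad X\circ Y=0,\qquad DX=DY=JX=JY=0.
\end{equation}
Thus $S=\spn\{I,J,D,X,Y\}$ is closed under $\circ$. It is also the space of a partition with five classes: the diagonal, the edges and non-edges within planes, and the edges and non-edges between planes. So $\JC(A)\subseteq S$.

By \eqref{adj} and \eqref{table}, the eigenvalues of $A$ on the range of $D$ are $r(1+q^2/3)$ and $q^2/6-1/2$. On the range of $E$ they are $-1/2\pm\sqrt{q^2/4+q^4/9}$. One of the latter is negative, and the other lies strictly between the first two. Hence $D$ is a polynomial in $A$. Now $A\odot D$ yields $X$, and \eqref{adj} yields $Y$. Therefore $\JC(A)=S$.

\emph{The coherent closure.} The off-diagonal blocks of $Y$ have no zero entries. By \eqref{anti}, the entrywise sign of $(XY)\odot Y$ is $K\otimes J$. So $\{M:M\otimes J\in\W(A)\}$ is a coherent algebra containing $K$, and it equals $\R^{t\times t}$ by Proposition \ref{prop:tour}.

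It follows that $E_{ii}\otimes I$ and $E_{ij}\otimes Y_{ij}$ lie in $\W(A)$ for all $i\ne j$. By \eqref{square}, the coherent algebra $\{M:E_{ii}\otimes M\in\W(A)\}$ contains every $P_\pi$. It equals $\R^{V\times V}$ by Proposition \ref{prop:plane}. All fibers of $\W(A)$ are therefore singletons, and $\W(A)=\R^{n\times n}$.

\emph{The number of graphs.} Keep $K$ fixed. There are $(h!)^{2t}$ choices of the bijections, and by \eqref{square} they give distinct labeled graphs. The matrices $D$, $Y$ and $K\otimes J$ are obtained from $A$ by the same formulas for every choice. An isomorphism between two of the graphs therefore permutes the planes by an automorphism of $K$, which must be trivial. By \eqref{square}, it acts on each plane by a permutation $\gamma$ that permutes the partitions defined by the colorings.

Fix $2m$ colorings with $d\in\{0,1\}$ that together separate the points of $V$. Then $\gamma$ is determined by its compositions with these colorings, and each composition has at most $6r$ possibilities. So the number of isomorphism classes is at least
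\[
\big((h!)^2/(6r)^{2m}\big)^t=2^{\Omega(n\log n)},
\]
where we used $h=\Theta(\sqrt n)$, $t=\Theta(\sqrt n)$ and $m=O(\log n)$.
\end{proof}

Although these graphs have no symmetry, their reduced program can be solved by hand.

\begin{cor}
Every graph constructed above satisfies
\[
\vartheta'(G)=\frac{q(q^2+1)}{\sqrt{q^2+3}}.
\]
\end{cor}
\begin{proof}
The nonnegative matrices $Z\in S$ that satisfy the equations in \eqref{theta} are given by
\[
nZ=I+\frac x2(D-I-X)+\frac{3s}{2q^2}\Big(\frac23(J-D)-Y\Big),\qquad x,s\ge0.
\]
By \eqref{table}, the eigenvalues of $nZ$ are $1+rx+rs$, $1+rx-s$ and $\frac12\big(2-x\pm\sqrt{q^2x^2+s^2}\big)$. The first is also the objective value. We must therefore maximize $1+r(x+s)$ over $x,s\ge0$ with $s\le1+rx$ and $s^2\le4-4x-2rx^2$.

The line $s=1+rx$ is increasing, and at $x=0$ it lies below the curve $s=\sqrt{4-4x-2rx^2}$. That curve has slope at most $-1$, so the optimum is attained at their intersection. There $(r+2)s^2=4r+2$, that is, $s=2q/\sqrt{q^2+3}$, and the objective equals $(r+1)s$.
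\end{proof}

\section{Concluding remarks}
We have seen in Section \ref{sec:theta} that Jordan reduction can bring the $\vartheta'$-program down to dimension five when the Weisfeiler--Leman algorithm gives no reduction at all. Sections \ref{sec:prod} and \ref{sec:qap} explain why nothing similar happens for non-degenerate QAP instances with three distinct row sums in each matrix: each tensor factor forces the Jordan product to recover the ordinary product in the other. Two row sums do not suffice for this.

Our results concern the output of the partition algorithm, and make no claim about other admissible subspaces. Degenerate QAP pairs are not covered. It would also be interesting to know whether the gap of Theorem \ref{thm:main}, with some constant in place of five, can occur for arbitrarily large connected graphs of bounded degree.

\end{document}
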